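# Robust Inference on Common Effects for Heterogeneous Censored Data: Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous accelerated failure time (AFT) models give $q$ covariates a separate effect in each of $K$ latent subgroups, and give $p$ other covariates a common effect $\beta$. The theory of robust fusion methods describes an oracle that knows the subgroups. We ask how well $\beta$ can be estimated from the censored data alone, when the error distribution is unspecified and membership may depend on the covariates. For $K\ge2$ and a continuous design, we show under regularity conditions that the minimax rate is
$$
\Big(\frac pn\Big)^{1/\min(q+2,\,K+1)}+\min\Big\{n^{-1/(q+2)},\ \Big(\frac{\log n}{n}\Big)^{1/(2K)}\Big\}.
$$
Large, well separated subgroups do not restore the oracle rate. For fixed $p$, pairwise comparisons of inverse probability weighted Huber scores attain the minimax rate without knowledge of $K$. They also give confidence sets of optimal size: for a set that allows for $K$ subgroups when only $K_0$ are present, the exponent $1/(2K)$ becomes $1/(K_0+K)$. No moment condition is placed on the errors.

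*Running title*: Common effects under latent subgroups

## 1 Introduction

A regression model with latent subgroups usually contains effects that all subjects share, and these are often of direct interest. A lender may accept that income protects different borrowers to different degrees, and still want one figure for the effect of the loan amount on the time to default. A clinician may expect patients to respond differently to dose, and still want to quantify the effect of age. In both cases membership is unobserved and is probably related to the covariates. A change in membership can then imitate a change in the common effect.

Two lines of work address such models. The first uses finite mixtures with a specified family of component distributions. Membership probabilities may be logistic (Shen and He, 2015) or smooth in a covariate (Huang and Yao, 2012), and optimal rates for the mixing distribution are known in the absence of covariates (Heinrich and Kahn, 2018; Wu and Yang, 2020). The second uses concave pairwise fusion and needs no model for membership or for the errors. It was introduced by Ma and Huang (2017), and extended to heterogeneous slopes by Ma et al. (2020) and to censored responses by Yan et al. (2021).

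Our starting point is Xu, Li and Zheng (2026), who combine fusion with the Huber loss and inverse probability weighting. They allow heavy tails, finite follow-up and diverging dimensions, and accurate estimation of $\beta$ is one of their stated goals. Their inference on $\beta$ rests on the existence of a local minimizer that equals the oracle estimator. This leaves open what accuracy can be achieved without the oracle. We know of no minimax result for $\beta$ in this setting.

The closest idea comes from panel data. Graham and Powell (2012) estimate common effects in correlated random coefficient models from units on which the heterogeneity barely acts, and Sasaki and Ura (2021) refine this under smoothness assumptions. In our model those units are the subjects whose $q$ heterogeneous covariates are all near zero, which suggests the rate $n^{-1/(q+2)}$. Those papers do not treat censoring or finitely many subgroups, and one might hope that finitely many subgroups restore the parametric rate.

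We make three contributions. First, we find the minimax rate for fixed $p$. If $q\le 2K-2$, having only $K$ subgroups is no better than having $n$. If $q\ge2K-1\ge3$, the rate improves to $(\log n/n)^{1/(2K)}$, and the logarithm cannot be removed. One estimator attains these rates for all $K$. Second, we find the optimal size of confidence sets when the number of subgroups is only bounded from above. Third, we let $p$ diverge and show that it enters with a different exponent. In the range $K\le q\le 2K-2$, this last result is exact for uniform covariates and identically distributed errors, and exact up to a logarithmic factor otherwise.

Our tools have several sources. Estimation by pairwise tests goes back to Le Cam; see Birgé (2006). Sign restrictions for an index known only up to an interval were used by Manski and Tamer (2002). Cai and Low (2004) showed that adaptive confidence statements are governed by pairs of parameter classes. Forming a list of estimates and verifying it on few observations appears in Charikar et al. (2017), and knockout selection in Acharya et al. (2018).

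Section 2 describes the model and the basic comparison, and Section 3 turns it into an algorithm. Section 4 states the main results, and Section 5 discusses their scope. The theorems are proved in the Supplementary Material.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi_V$ for orthogonal projection onto a subspace $V$, $\mathbf e_j$ for a coordinate vector and $I(\cdot)$ for an indicator. The dimension $q\ge1$ is fixed. Positive constants $c$ and $M$ may change from line to line and do not depend on $n$ or $p$.

## 2 Model and Method

### 2.1 Heterogeneous AFT models

The failure times $T_i$ of $n$ independent subjects satisfy
$$
Y_i=\log T_i=z_i^\top\alpha_i+x_i^\top\beta_0+\varepsilon_i,\qquad \alpha_i\in\{\rho_1,\dots,\rho_K\}, \tag{2.1}
$$
where $x_i\in\mathbb R^p$ and $z_i\in\mathbb R^q$. The vectors $\beta_0,\rho_1,\dots,\rho_K$ are unknown and nonrandom. The conditional distribution of $\alpha_i$ given $(x_i,z_i)$ is arbitrary and may vary with $i$. With $C_i$ denoting the censoring time, we observe $x_i$, $z_i$, $Y_i^*=\min(Y_i,\log C_i)$ and $\Delta_i=I(T_i\le C_i)$.

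Let $S(y)=\mathbb P(\log C_i>y)$, and let $\widehat S$ be its Kaplan–Meier estimator. We fix a point $L$ with $S(L)>0$.

### 2.2 Pairwise comparison of weighted scores

Put $H=3+\sqrt q$. Choose $\tau>0$ and $y_0$ with $y_0+\tau+H\le L$, and define
$$
\psi(e)=\frac1{2\tau}\int_{y_0-\tau}^{y_0+\tau}I(e\le s)\,ds. \tag{2.2}
$$
This is an affine transform of the Huber score at $e-y_0$. It vanishes for large $e$, so that inverse probability weighting remains unbiased under finite follow-up.

A *candidate* is a triple $\theta=(\beta,\rho,V)$, where $\|\beta\|\le1$, $\|\rho\|\le1$ and $V$ is a subspace of $\mathbb R^q$. It represents the claim that the common effect is $\beta$ and that all subgroup effects lie in $\rho+V$. Write $m_\theta(x,z)=x^\top\beta+z^\top\rho$.

For two candidates $\theta,\theta'$ and a bandwidth $t\in(0,1]$, let $\bar m=(m_\theta+m_{\theta'})/2$ and
$$
A_t(\theta,\theta')=\{(x,z):\ \|\Pi_{V+V'}z\|\le t,\ \ \bar m\le H,\ \ m_{\theta'}-m_\theta\ge6t\}.
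$$
On this set membership has little effect according to either candidate, and $\theta$ predicts the earlier failure. Let $W_t(\theta,\theta')$ be the average of
$$
\frac{\Delta_i}{\widehat S(Y_i^*)}\,\psi\{Y_i^*-\bar m(x_i,z_i)\}
$$
over the subjects in $A_t(\theta,\theta')$, with undefined ratios and empty averages set to zero. We say that $\theta$ *beats* $\theta'$ if $W_t(\theta,\theta')>W_t(\theta',\theta)$. Two candidates cannot beat each other at the same bandwidth.

## 3 Algorithm

For an integer $d\ge0$, define
$$
r_n(d)=\begin{cases}n^{-1/2},&d=0,\\ (\log n/n)^{1/(d+2)},&0<d<q,\\ n^{-1/(q+2)},&d\ge q.\end{cases} \tag{3.1}
$$
Let $\lambda\ge1$ be a tuning constant. We take $n$ large enough that $r_n(\cdot)$ is nondecreasing and $\lambda r_n(q)\le1$.

Let $\mathcal B$ and $\mathcal N$ be maximal $1/n$-separated subsets of the unit balls of $\mathbb R^p$ and $\mathbb R^q$. Let $\mathcal V$ consist of the subspaces spanned by differences of points of $\mathcal N$, including $\{0\}$. Both $\mathcal N$ and $\mathcal V$ have at most $n^M$ elements.

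**Algorithm 1.**

1. Compare every two candidates $\theta,\theta'\in\mathcal B\times\mathcal N\times\mathcal V$ at the bandwidth $t(\theta,\theta')=\lambda r_n\{\dim(V+V')\}$.
2. Retain $\theta$ if it beats every $\theta'$ with $\|\beta'-\beta\|\ge24\,t(\theta,\theta')$.
3. Let $\widehat\beta$ be the first component of a retained candidate with the smallest $\dim V$. Set $\widehat\beta=0$ if none is retained.
4. For each $K\ge1$, let $\widehat{\mathcal C}_K$ be the set of points within $1/n$ of the first component of some retained candidate with $\dim V\le K-1$.

**Proposition 1.** *Any two retained candidates satisfy $\|\beta-\beta'\|<24\lambda r_n(\dim V+\dim V')$.*

Indeed, $\dim(V+V')\le\dim V+\dim V'$, so otherwise they would beat each other.

## 4 Theoretical results

In the following conditions $c_0\in(0,1)$ is a fixed constant.

**Condition 1.** The pairs $(x_i,z_i)$ are identically distributed on $[-1,1]^{p+q}$. Their density with respect to the uniform distribution lies in $[c_0,1/c_0]$. Also $\|\beta_0\|\le1$ and $\max_k\|\rho_k\|\le1$.

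**Condition 2.** The censoring times are positive, identically distributed and independent of all other variables. The function $S$ is continuous on $(-\infty,L]$, and $S(L)\ge c_0$.

**Condition 3.** Let $h_i(u)=\mathbb E\{\psi(\varepsilon_i-u)\mid x_i,z_i,\alpha_i\}$. There is an unknown constant $\mu$ such that $\{h_i(u)-\mu\}/u\ge c_0$ for all $i$ and $0<|u|\le1$. In addition, $\mathbb P(\varepsilon_i>L+\sqrt q\mid x_i,z_i,\alpha_i)\ge c_0$.

Condition 2 covers administrative censoring as well as complete data. Condition 3 holds, for some $c_0$, whenever the errors are independent of $(x_i,z_i,\alpha_i)$ and share a positive density. It also permits heteroscedastic errors with a common mean score. When $y_0=0$ and $\mu=1/2$, the equality $h_i(0)=\mu$ is the usual centering assumption for the Huber loss.

Let $\mathcal P(K)$ be the class of laws that satisfy Conditions 1–3 with at most $K$ subgroups.

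**Theorem 1.** *Fix $p$ and $\eta\in(0,1)$. There are $\lambda$ and $n_0$, depending only on $p,q,\tau,c_0$ and $\eta$, such that the following holds for $n\ge n_0$, every $K_0\ge1$ and every law in $\mathcal P(K_0)$. With probability at least $1-\eta$,*
$$
\|\widehat\beta-\beta_0\|\le25\lambda r_n(2K_0-2),
$$
*and, for all $K\ge K_0$,*
$$
\beta_0\in\widehat{\mathcal C}_K,\qquad \operatorname{diam}\widehat{\mathcal C}_K\le50\lambda r_n(K_0+K-2).
$$

We prove matching lower bounds in two small submodels. Fix any covariate and censoring distributions that satisfy Conditions 1 and 2.

*Setting I (identically distributed errors, finite follow-up).* Here $C_i\le\nu<\infty$. The errors are independent of $(x_i,z_i,\alpha_i)$ and have the known density $f(e)=\exp(e-y_1)I(e\le y_1)$, where $y_1=\log\nu+\sqrt q+1$. Thus the baseline failure time is uniformly distributed.

*Setting II (a neighborhood of a given error law, with or without censoring).* Fix $\epsilon_0\in(0,1/2]$ and a positive density $f$ with $\int f(e-u)^2/f(e)\,de\le1+Mu^2$ for small $|u|$. The normal, logistic and $t$ densities qualify. Given $(x_i,z_i,\alpha_i)$, the error may have any density $f(e+v)\{1+w(e)\}$ with $|v|\le\epsilon_0$ and $\sup|w|\le\epsilon_0$ under which $\psi$ has mean $\int\psi f$.

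In either setting, let $\mathcal P^\circ(K)$ be the class of laws with at most $K$ subgroups. It is contained in $\mathcal P(K)$ when $c_0$ is small enough.

**Theorem 2.** *Fix $K\ge2$ and $1\le K_0\le K$. In either setting there is $c>0$ such that the following statements hold for all large $n$ and all $p\ge1$.*

*(i) Every estimator $\widetilde\beta$ satisfies*
$$
\sup_{\mathcal P^\circ(K)}\mathbb P\{\|\widetilde\beta-\beta_0\|\ge c\,r_n(2K-2)\}\ge1/3.
$$

*(ii) If a random set $\mathcal C$ covers $\beta_0$ with probability at least $0.9$ under every law in $\mathcal P^\circ(K)$, then*
$$
\sup_{\mathcal P^\circ(K_0)}\mathbb P\{\operatorname{diam}\mathcal C\ge c\,r_n(K_0+K-2)\}\ge2/3.
$$

*Under the laws used in the proof, distinct subgroup effects are at least $c$ apart, and each subgroup has at least $cn$ members with probability tending to one.*

**Remark 1.** The oracle theory of Xu et al. (2026) requires the separation and the smallest subgroup to be sufficiently large. In Theorem 2 both have the largest possible order, yet no rule for choosing among local minimizers can be uniformly root-$n$ consistent. For the pairs $(q,K)=(1,3)$, $(2,3)$ and $(3,5)$ in their simulations, the minimax rates over $\mathcal P(K)$ are $n^{-1/3}$, $n^{-1/4}$ and $n^{-1/5}$.

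**Remark 2.** For $K_0=1$, the law in part (ii) is a homogeneous AFT model with error density $f$, which may be normal in Setting II. Allowing for a second subgroup therefore forces a diameter of order at least $n^{-1/3}$, even when no such subgroup exists.

We now let $p$ diverge. One range of $q$ needs a further condition, which Setting I with uniform covariates satisfies.

**Condition 4.** The covariates are uniform on $[-1,1]^{p+q}$. The errors are independent of $(x_i,z_i,\alpha_i)$ and have a common unknown density bounded by $1/c_0$.

**Theorem 3.** *Fix $K\ge2$ and $\kappa,\eta\in(0,1)$. Let $1\le p\le n^{1-\kappa}$ and*
$$
\xi_n=(p/n)^{1/\min(q+2,\,K+1)}+r_n(2K-2).
$$
*There are constants $c$ and $M$ such that the following statements hold for all large $n$.*

*(i) In either setting, every estimator satisfies $\sup_{\mathcal P^\circ(K)}\mathbb P(\|\widetilde\beta-\beta_0\|\ge c\xi_n)\ge1/3$.*

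*(ii) If $q\le K-1$ or $q\ge2K-1$, some estimator satisfies $\sup_{\mathcal P(K)}\mathbb P(\|\widetilde\beta-\beta_0\|>M\xi_n)\le\eta$.*

*(iii) If $K\le q\le2K-2$, the bound in (ii) holds over the laws in $\mathcal P(K)$ that satisfy Condition 4. It holds over all of $\mathcal P(K)$ if the second term of $\xi_n$ is multiplied by $(\log n)^{1/(q+2)}$.*

**Remark 3.** The first term of $\xi_n$ is the cost of estimating $\beta_0$ when the subgroup effects are known but the memberships are not. The second is the cost of choosing between rival sets of effects, and it does not involve $p$. For $q\ge2K-1$, up to $n^{(K-1)/(2K)}$ common effects can be estimated at the same rate as a single one.

## 5 Discussions

The rate for the common effect is determined by how many subjects are nearly unaffected by heterogeneity under two competing explanations at once. Each explanation involves up to $K-1$ directions of $z$, and the two sets of directions can differ. This is why $2K-2$ appears in place of $K-1$.

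The lower bounds are worst-case statements. They do not exclude faster rates when membership is independent of the covariates, or when the errors come from a particular parametric family. Condition 1 excludes a binary $z$, for which the subjects with $z=0$ already form a homogeneous sample. Our procedures search a grid and use tuning constants that depend on $c_0$, and we have not studied them numerically. Efficient computation, diverging $q$, and the need for Condition 4 in Theorem 3 remain open.

# Supplementary Material

## Appendix A: Proof of Theorem 1

Write $u_i=x_i^\top\beta_0+z_i^\top\alpha_i$ and $\zeta=\sup_{y\le L}|1/\widehat S(y)-1/S(y)|$. We use three facts.

First, let $x$ be uniform on $[-1,1]^p$ and $\|v\|=1$. Then $x^\top v$ is symmetric, with variance $1/3$ and fourth moment at most $1/3$. The Hoeffding and Paley–Zygmund inequalities give
$$
\mathbb P(x^\top v>s)\le e^{-s^2/2}\quad(s>0),\qquad \mathbb P(x^\top v\ge1/4)\ge3/32. \tag{A.1}
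$$

Second, if $m_i\le H$ is a function of $(x_i,z_i)$, then $\psi(y-m_i)=0$ for $y\ge L$. Condition 2 therefore gives
$$
\mathbb E\Big\{\frac{\Delta_i\psi(Y_i^*-m_i)}{S(Y_i^*)}\,\Big|\,x_i,z_i,\alpha_i\Big\}=h_i(m_i-u_i). \tag{A.2}
$$
The weighted score is at most $1/c_0$. The function $h_i$ is nondecreasing and $(2\tau)^{-1}$-Lipschitz.

Third, let $X_1,\dots,X_N$ be independent, let $w$ be a fixed function with values in $[0,1]$, and let $B$ range over intersections of at most three half-spaces in a Euclidean space of dimension at most $p+q+2$. With probability at least $1-e^{-2Ns^2}$,
$$
\sup_B\Big|\frac1N\sum_{i=1}^N\big[w(X_i)I(X_i\in B)-\mathbb E\{w(X_i)I(X_i\in B)\}\big]\Big|\le M\sqrt{p/N}+s. \tag{A.3}
$$
These sets have VC dimension at most $Mp$. The bound follows from symmetrization and the entropy bound for VC classes (van der Vaart and Wellner, 1996, Lemma 2.3.6, Theorem 2.6.4 and Corollary 2.2.8), together with the bounded differences inequality.

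**Lemma 1.** *For $s>0$, $\mathbb P(\zeta>sn^{-1/2})\le M/s^2+M/n$.*

*Proof.* Let $N(y)=\#\{i:Y_i^*\ge y\}$. With probability at least $c_0^3/2$, a subject has $x_i^\top\beta_0\ge0$, $\varepsilon_i>L+\sqrt q$ and $\log C_i>L$. By Chebyshev's inequality, $N(L)\ge cn$ except with probability $M/n$.

Condition on $Y_1,\dots,Y_n$, and let $\mathcal M$ be the counting process martingale of the observed censoring times. On $\{N(L)\ge cn\}$, the Kaplan–Meier identity (Fleming and Harrington, 1991, Theorem 3.2.3) gives
$$
\frac{\widehat S(y)}{S(y)}-1=-\int_{-\infty}^y\frac{\widehat S(v-)}{S(v)}\,\frac{I\{N(v)\ge cn\}}{N(v)}\,d\mathcal M(v),\qquad y\le L.
$$
The right side is a martingale with predictable variation at most $c_0^{-2}\log(1/c_0)/(cn)$. By Doob's inequality, the supremum of its absolute value has second moment at most $M/n$. Whenever this supremum is at most $1/2$ and $N(L)\ge cn$, it is at least $c_0\zeta/2$. Markov's inequality completes the proof. ∎

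Call $\theta=(\beta,\rho,V)$ *$\gamma$-accurate* if $\|\beta-\beta_0\|\le\gamma$ and
$$
|z^\top(\rho_k-\rho)|\le2\|\Pi_Vz\|+\gamma\qquad\text{for all }k\text{ and }z\in[-1,1]^q.
$$

**Lemma 2.** *There are constants $c_1,M_1$, depending only on $q,\tau,c_0$, with the following property. Let $t\in(0,1]$, let $\theta$ be a nonrandom $c_1t$-accurate candidate, and let $U$ be a subspace of dimension $d$. Let $\mathcal D$ be a nonrandom finite set of candidates with $V+V'=U$ and $\|\beta'-\beta\|\ge24t$. If $|\mathcal D|=1$ or $nt^{d+2}\ge M_1p$, then*
$$
\mathbb P(\zeta\le c_1t\text{ and }\theta\text{ fails to beat some }\theta'\in\mathcal D)\le M_1\exp(-nt^{d+2}/M_1).
$$

*Proof.* We choose $c_1$ small and then $M_1$ large. When $|\mathcal D|=1$, Hoeffding's inequality replaces (A.3) below, and the term $\sqrt{p/N}$ is absent.

*Step 1.* Let $\mathcal I=\{i:\|\Pi_Uz_i\|\le t\}$ and $N=|\mathcal I|$. The cube contains $\{z:\|\Pi_Uz\|\le t/2,\ \|\Pi_{U^\perp}z\|\le1/2\}$. Hence $N\ge cnt^d$ except with probability $\exp(-cnt^d)$. Condition on such an $\mathcal I$. If $nt^{d+2}\ge M_1p$, the term $M\sqrt{p/N}$ in (A.3) is then at most $c_1t$.

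*Step 2.* The covariates in $\mathcal I$ have a density in $[c_0^2,c_0^{-2}]$ with respect to the uniform law on the part of the cube where $\|\Pi_Uz\|\le t$. Under that uniform law, $x$ and $z$ are independent and $z$ is symmetric. Such a point lies in $A_t(\theta,\theta')$ if
$$
x^\top(\beta'-\beta)\ge\|\beta'-\beta\|/4,\qquad x^\top(\beta+\beta')/2\le3,\qquad z^\top(\rho'-\rho)\ge0.
$$
By (A.1), this has uniform probability at least $(3/32-e^{-9/2})/2>1/32$. The same bound holds for $A_t(\theta',\theta)$. By (A.3), both sets contain at least $cN$ subjects for every $\theta'\in\mathcal D$, except with probability $Me^{-cN}$. By (A.1) and Chernoff's bound, we also have
$$
\sum_{i\in\mathcal I}|x_i^\top(\beta-\beta_0)|\le Mc_1tN \tag{A.4}
$$
except with probability $e^{-N}$.

*Step 3.* Condition further on all $(x_i,z_i,\alpha_i)$, and put $\gamma_i=c_1t+|x_i^\top(\beta-\beta_0)|$. Accuracy gives $|u_i-m_\theta(x_i,z_i)|\le2t+\gamma_i$ for $i\in\mathcal I$. On $A_t(\theta,\theta')$ we have $\bar m-m_\theta\ge3t$, so
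$$
h_i(\bar m-u_i)\ge h_i(t-\gamma_i)\ge\mu+c_0t-\gamma_i/(2\tau).
$$
On $A_t(\theta',\theta)$ we have in the same way $h_i(\bar m-u_i)\le\mu-c_0t+\gamma_i/(2\tau)$.

By (2.2), $\psi(y-\bar m)$ is an average of indicators of half-spaces. Apply (A.3) with $s=c_1t$ and $w=c_0\Delta I(Y^*\le L)/S(Y^*)$. Except with probability $M\exp(-cc_1^2Nt^2)$, all the averages computed with $S$ are within $Mc_1t$ of their conditional means. Replacing $S$ by $\widehat S$ changes them by at most $\zeta$. If $\zeta\le c_1t$, then (A.2) and (A.4) yield
$$
W_t(\theta,\theta')\ge\mu+(c_0-Mc_1)t,\qquad W_t(\theta',\theta)\le\mu-(c_0-Mc_1)t.
$$
Here $M$ does not depend on $c_1$, so it suffices to take $c_1<c_0/M$. ∎

**Proof of Theorem 1.** Round $\beta_0$ to the nearest $\beta^*\in\mathcal B$ and each $\rho_k$ to the nearest $\rho_k^*\in\mathcal N$. Let $V^*$ be the span of the vectors $\rho_k^*-\rho_1^*$. Then $\dim V^*\le K_0-1$, and $\theta^*=(\beta^*,\rho_1^*,V^*)$ is $(\sqrt q/n)$-accurate. For large $n$ it is thus $c_1t$-accurate at every bandwidth used.

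Group the competitors of $\theta^*$ according to $U=V^*+V'$. For $U=\{0\}$ and $U=\mathbb R^q$ we have $nt^{d+2}\ge\lambda^2$. There are at most $n^M$ other subspaces, and for them $nt^{d+2}\ge\lambda^2\log n$. If $\lambda^2\ge M_1p$, Lemmas 1 and 2 bound the probability that $\theta^*$ is not retained by
$$
M/\lambda^2+M/n+2M_1e^{-\lambda^2/M_1}+M_1n^{M-\lambda^2/M_1}.
$$
This is at most $\eta$ for large $\lambda$ and $n$.

Suppose that $\theta^*$ is retained. The candidate defining $\widehat\beta$ then has $\dim V\le K_0-1$, so Proposition 1 gives $\|\widehat\beta-\beta^*\|<24\lambda r_n(2K_0-2)$. For $K\ge K_0$, the set $\widehat{\mathcal C}_K$ contains $\beta_0$. By Proposition 1, it lies within $24\lambda r_n(K_0+K-2)+1/n$ of $\beta^*$. Since $\|\beta^*-\beta_0\|\le1/n$, both claims follow. ∎

## Appendix B: Proof of Theorem 2

Let $Q_m$ be the law of $(Y^*,\Delta)$ when $Y-m$ has density $f$. The next lemma shows that a mixture of subgroups can reproduce $Q_m$ exactly for any intermediate location $m$.

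**Lemma 3.** *In either setting there is $a\in(0,1]$ with the following properties.*

*(i) $\chi^2(Q_m,Q_{m'})\le M(m-m')^2$ for $m,m'\in[-a,a]$.*

*(ii) Suppose that, at a given covariate value, the subgroup locations $w_k=x^\top\beta_0+z^\top\rho_k$ lie in $[-a,a]$. For any $m\in[\min_kw_k,\max_kw_k]$, there are membership probabilities $\pi_k$ and error laws allowed by the setting under which $(Y^*,\Delta)$ has law $Q_m$. If $m$ is bounded away from both endpoints, every $\pi_k$ is bounded away from zero.*

*Proof.* (i) In Setting I the observation is almost surely a function of $C$ and $\min(Y,\log\nu)$. The likelihood ratio of the latter takes two values, both $1+O(|m-m'|)$. In Setting II the claim follows from the assumption on $f$, since censoring cannot increase the divergence.

(ii) Put $v_k=w_k-m$. In Setting I, let $b_k=e^{-v_k}-1$. For $y\le\log\nu$, the mixture satisfies
$$
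\mathbb P(Y\le y)=e^{y-y_1-m}\sum_k\pi_k(1+b_k).
$$

In Setting II, let $e$ have density $f$, and put $\mu=\mathbb E\psi(e)$ and
$$
b_k=-\frac{\mathbb E\psi(e-v_k)-\mu}{\operatorname{cov}\{\psi(e-v_k),\psi(e)\}}.
$$
For small $a$ the denominator is bounded away from zero. In subgroup $k$, give $Y-m$ the density $f(e)[1+b_k\{\psi(e)-\mu\}]$. The error $Y-w_k$ then has mean score $\mu$, and its law is allowed when $a$ is small enough.

In both settings, the mixture gives $Q_m$ as soon as $\sum_k\pi_kb_k=0$. Moreover, $b_k$ has the sign of $-v_k$, and $c|v_k|\le|b_k|\le M|v_k|$. If $m$ is an endpoint, put all the mass on a subgroup with $v_k=0$. Otherwise, let $B_+$ and $B_-$ be the sums of the positive and negative parts of the $b_k$. Take $\pi_k$ proportional to $B_-$ when $b_k\ge0$ and to $B_+$ when $b_k<0$. These weights have the required properties. ∎

**Proof of Theorem 2.** Put $d=\min(q,K_0+K-2)$, $d_1=\min(q,K-1)$ and $d_0=d-d_1$. Let $\delta=c_2r_n(d)$ for a small constant $c_2$.

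*Step 1: the subgroup effects.* Let $V_0$ be spanned by $\mathbf e_1,\dots,\mathbf e_{d_0}$, and let $V$ be spanned by $\mathbf e_{d_0+1},\dots,\mathbf e_d$. Choose a set $R_0$ of $K_0$ distinct vectors that sum to zero and whose span contains $V_0$. Choose a set $R$ of $K$ vectors in the same way for $V$. This is possible because $d_0\le K_0-1$ and $d_1\le K-1$. Scale all the vectors to have norm at most $a/(2\sqrt q)$. For some $a_1>0$, the convex hull of each set contains the centered ball of radius $a_1$ in its span.

If $d=q$, set $J=1$ and $(R_1,V_1)=(R,V)$. If $d<q$, set $J=\lceil\delta^{-1/2}\rceil$, and for $j=1,\dots,J$ obtain $(R_j,V_j)$ by rotating $(R,V)$ through the angle $j/J$ in the plane of $\mathbf e_d$ and $\mathbf e_{d+1}$.

Let $E_j=\{z:a_1\|\Pi_{V_j}z\|<\delta\}$ for $0\le j\le J$. For distinct $j,l\ge1$,
$$
\mathbb P(z\in E_0\cap E_j)\le M\delta^d,\qquad \mathbb P(z\in E_0\cap E_j\cap E_l)\le M\delta^{d+1/2}. \tag{B.1}
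$$
The first bound holds because $V_0\perp V_j$. For the second, the first $d-1$ coordinates are $O(\delta)$. The next two lie in the intersection of two strips of width $O(\delta)$ meeting at an angle of at least $1/J$, and this intersection has area $O(\delta^2J)$.

*Step 2: the laws.* Write $x^{(1)}$ for the first coordinate of $x$. Under $P_0$, take $\beta_0=0$ and the effects $R_0$. Under $P_j$ with $j\ge1$, take $\beta_0=\delta\mathbf e_1$ and the effects $R_j$. Use Lemma 3 to make the conditional law of the observation under $P_j$ equal to $Q_{m_j(x,z)}$, where
$$
m_0=\delta x^{(1)}I(z\notin E_0),\qquad m_j=m_0+\delta x^{(1)}I(z\in E_0\cap E_j).
$$

To see that the lemma applies, note that all subgroup locations lie in $[-a,a]$ for large $n$. Under $P_j$, for any $j\ge0$, their convex hull contains the interval with center $x^\top\beta_0$ and radius $a_1\|\Pi_{V_j}z\|$. On $E_j$ the value $m_j$ equals this center. Off $E_j$ it is within $\delta$ of the center, and the radius is at least $\delta$.

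The distances between subgroup effects do not depend on $n$. If there are at least two subgroups, the projection of $z$ onto the span of the effects has norm at least $1/2$ with probability at least $c$. On that event Lemma 3 bounds all membership probabilities below. This proves the last assertion of the theorem.

*Step 3: the distance between the laws.* Let $\ell_j$ be the likelihood ratio of $P_j$ to $P_0$ for one observed subject. It equals one off $E_0\cap E_j$, and its conditional variance given the covariates is at most $M\delta^2$. Hence
$$
\mathbb E_0(\ell_j\ell_l)\le1+M\delta^2\,\mathbb P(z\in E_0\cap E_j\cap E_l).
$$
Let $\bar P=J^{-1}\sum_{j=1}^JP_j^{\otimes n}$. If $d=q$, then $\chi^2(\bar P,P_0^{\otimes n})\le\exp(Mc_2^{d+2})-1$. If $d<q$, then (B.1) gives
$$
1+\chi^2(\bar P,P_0^{\otimes n})\le J^{-1}\exp(Mn\delta^{d+2})+\exp(Mn\delta^{d+5/2}).
$$
In this case $n\delta^{d+2}=c_2^{d+2}\log n$. For small $c_2$, the first term tends to zero and the second tends to one. In both cases we can choose $c_2$ so that the total variation distance between $\bar P$ and $P_0^{\otimes n}$ is eventually at most $0.1$.

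*Step 4: conclusion.* For (i), take $K_0=K$. The events $\{\|\widetilde\beta\|<\delta/2\}$ and $\{\|\widetilde\beta-\delta\mathbf e_1\|<\delta/2\}$ are disjoint. Under some $P_j$, the error is therefore at least $\delta/2$ with probability at least $0.45$.

For (ii), the set $\mathcal C$ contains $\delta\mathbf e_1$ with probability at least $0.9$ under $\bar P$, and hence at least $0.8$ under $P_0^{\otimes n}$. Under the latter law it contains both $0$ and $\delta\mathbf e_1$ with probability at least $0.7$. ∎

## Appendix C: Proof of Theorem 3

Put $d_1=\min(q,K-1)$, $d_2=\min(q,2K-2)$ and $s_n=(p/n)^{1/(d_1+2)}$, so that $\xi_n=s_n+r_n(d_2)$.

### Lower bound

Theorem 2 supplies the term $r_n(d_2)$, which dominates $s_n$ up to a constant when $p<32$. Suppose that $p\ge32$, and let $\delta=c_3s_n$. The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) gives $J\ge2^{p/8}$ vectors $\beta_j\in\{\pm\delta/\sqrt p\}^p$ that are at least $\delta/\sqrt2$ apart.

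Take $R$, $V$ and $a_1$ from Appendix B, so that $\dim V=d_1$. Under $P_j$ the common effect is $\beta_j$ and the subgroup effects are $R$. Write $s=x^\top\beta_j$. If $|s|\le a/2$, use Lemma 3 to obtain the conditional law $Q_m$ with
$$
m=s\,I(a_1\|\Pi_Vz\|<|s|).
$$
If $|s|>a/2$, use the first subgroup and the error density $f$.

Let $P_j'$ be obtained from $P_j$ by using $Q_0$ on $\{|s|>a/2\}$. By (A.1) and $p\le n^{1-\kappa}$, their $n$-fold products differ in total variation by at most $Mn\exp(-c/\delta^2)=o(1)$. Let $P'$ have conditional law $Q_0$ everywhere. Lemma 3(i), Condition 1 and (A.1) give
$$
n\,\mathrm{KL}(P_j',P')\le Mn\,\mathbb E\{s^2I(a_1\|\Pi_Vz\|<|s|)\}\le Mn\delta^{d_1+2}=Mc_3^{d_1+2}p.
$$
By Fano's inequality, any rule for identifying $j$ errs with average probability at least $1-(Mc_3^{d_1+2}p+\log2)/\log J-o(1)$. This exceeds $1/3$ for small $c_3$ and large $n$, which proves (i).

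### Upper bounds

Split the sample into three parts of size $\lfloor n/3\rfloor$. Steps 1 and 2 use the first and second parts, each with its own Kaplan–Meier estimator. Constants may depend on $\eta$, and are chosen so that each step fails with probability at most $\eta/3$.

*Step 1: a list of estimates.* For $g=(g_1,\dots,g_K)\in\mathcal N^K$, let $V_g$ be the span of the vectors $g_k-g_1$. Use the bandwidth $t=\lambda s_n$. Choose $\widehat\beta_g\in\mathcal B$ so that $(\widehat\beta_g,g_1,V_g)$ beats every $(\beta',g_1,V_g)$ with $\beta'\in\mathcal B$ and $\|\beta'-\widehat\beta_g\|\ge24t$. If no such point exists, choose any point of $\mathcal B$.

Let $g^*$ consist of the rounded true effects. Since $\dim V_{g^*}\le d_1$ and $nt^{d_1+2}\ge\lambda^2p$, Lemmas 1 and 2 show that, for large $\lambda$, the rounded common effect $\beta^*$ has the required property at $g^*$ with probability at least $1-\eta/3$. Two candidates cannot beat each other, so on this event
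$$
\|\widehat\beta_{g^*}-\beta_0\|\le25\lambda s_n. \tag{C.1}
$$

If $q\le K-1$, perform this step once, with $(g_1,V_g)$ replaced by $(0,\mathbb R^q)$. The candidate $(\beta^*,0,\mathbb R^q)$ is $(1/n)$-accurate and $d_1=q$, so this case is proved.

*Step 2: selection from the list.* Condition on the first part and on (C.1). Compare the candidates $\theta_g=(\widehat\beta_g,g_1,V_g)$ at the bandwidth
$$
t'=\lambda'\{s_n+(\log n/n)^{1/(d_2+2)}\}.
$$
Select one that beats all those whose first component is at least $24t'$ from its own, or any one if there is none. Call its first component $\check\beta$.

For large $\lambda'$, the candidate $\theta_{g^*}$ is $c_1t'$-accurate. There are at most $n^M$ competitors, and each comparison has $d\le d_2$. Apply Lemma 2 to each competitor separately. Lemma 1 and a union bound show that $\theta_{g^*}$ qualifies with probability at least $1-\eta/3$. On that event,
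$$
\|\check\beta-\beta_0\|\le\epsilon_n:=24t'+25\lambda s_n. \tag{C.2}
$$
This proves (ii) and the last statement of (iii).

*Step 3: removing the logarithm.* Assume Condition 4 and $K\le q\le2K-2$, so that $d_1<q$. Put $r=n^{-1/(q+2)}$. Condition on the first two parts and on the success of Steps 1 and 2. Use $\widehat S$ from the first part, including in the success of Step 1 the event $\zeta\le Mn^{-1/2}$.

Project every $\widehat\beta_g$ onto the ball of radius $\epsilon_n$ about $\check\beta$. This ball contains $\beta_0$, so (C.1) is preserved. All the estimates are now within $2\epsilon_n$ of $\beta_0$. Define
$$
\Sigma=\mathbb E\{xx^\top I(|x^\top\check\beta|\le2)\},\qquad \|v\|_\Sigma^2=v^\top\Sigma v.
$$
Chebyshev's inequality gives $\mathbb P(|x^\top\check\beta|>2)\le1/12$. Together with (A.1), this shows that the eigenvalues of $\Sigma$ lie in $[c,1/3]$.

Bisect $[-1,1]^{Kq}$ repeatedly into disjoint cells, cycling through the coordinates. Cells at level $l$ have diameter at most $D_l=4\sqrt{Kq}\,2^{-l/(Kq)}$. After $O(\log n)$ levels, each cell contains at most one $g\in\mathcal N^K$, and we attach $\widehat\beta_g$ to it. Assign to the levels $l\ge0$ disjoint blocks of $n_l=\lfloor n/\{6(l+1)^2\}\rfloor$ subjects from the third part, and let $t_l=r/(l+1)^2$.

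We pass estimates from the finest cells up to the root, ignoring empty cells. A cell that receives only one distinct estimate keeps it. Suppose that a cell at level $l$ receives $\beta_1\ne\beta_2$. Choose any $g\in\mathcal N^K$ in the cell, and set
$$
E=\{z:\|\Pi_{V_g}z\|\le t_l,\ \|z\|\le t_l/D_l\},\qquad N_l=n_l\,\mathbb P(z\in E),
$$
$$
\bar\beta=\frac{\beta_1+\beta_2}2,\qquad v=\frac{\beta_2-\beta_1}{\|\beta_2-\beta_1\|_\Sigma},\qquad m_i=\min(x_i^\top\bar\beta,3)+z_i^\top g_1.
$$
From block $l$, compute
$$
\Gamma=\frac1{N_l}\sum_iI(z_i\in E,\ |x_i^\top\check\beta|\le2)\,(x_i^\top v)\,\frac{\Delta_i\psi(Y_i^*-m_i)}{\widehat S(Y_i^*)}.
$$
Keep $\beta_1$ if $\Gamma>0$, and keep $\beta_2$ otherwise. The estimator $\widetilde\beta$ is the vector kept at the root.

Only the cells containing $g^*$ need to be analyzed. Consider the one at level $l$, and condition on the deeper blocks, which determine $\beta_1$ and $\beta_2$. For $z\in E$ in the cube and for every $k$,
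$$
|z^\top(\rho_k-g_1)|\le\sqrt q/n+D_l\|z\|+2\|\Pi_{V_g}z\|\le4t_l.
$$
Under Condition 4 all the $h_i$ equal one function $h$. By (2.2) its derivative is Lipschitz, and by Condition 3 we have $h(0)=\mu$ and $h'(0)\ge c_0$. If $|x_i^\top\check\beta|\le2$, then $(x_i^\top\bar\beta-3)_+\le|x_i^\top(\bar\beta-\check\beta)|^2$. Every subject contributing to $\Gamma$ therefore satisfies
$$
h(m_i-u_i)=\mu+h'(0)x_i^\top(\bar\beta-\beta_0)+O\big\{t_l+|x_i^\top(\bar\beta-\beta_0)|^2+|x_i^\top(\bar\beta-\check\beta)|^2\big\}.
$$
The term $\mu$ contributes zero to the mean, because $x$ is symmetric and independent of $z$. With $S$ in place of $\widehat S$, the variance of $\Gamma$ is at most $M/N_l$. Since $\zeta\le t_l$ for large $n$, (A.2) gives
$$
\mathbb E\Big|\frac{\Gamma}{h'(0)}-\varphi\Big|\le M(t_l+\epsilon_n^2+N_l^{-1/2}), \tag{C.3}
$$
where
$$
\varphi=v^\top\Sigma(\bar\beta-\beta_0)=\frac{\|\beta_2-\beta_0\|_\Sigma^2-\|\beta_1-\beta_0\|_\Sigma^2}{2\|\beta_2-\beta_1\|_\Sigma}.
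$$

By the triangle inequality, the errors $\|\beta_1-\beta_0\|_\Sigma$ and $\|\beta_2-\beta_0\|_\Sigma$ differ by at most $2|\varphi|$. The worse vector is kept only if $|\varphi|\le|\Gamma/h'(0)-\varphi|$. Each level thus adds at most twice the bound in (C.3) to the expected error, and
$$
\mathbb E\|\widetilde\beta-\beta_0\|_\Sigma\le Ms_n+M\sum_l\big(t_l+\epsilon_n^2+N_l^{-1/2}\big). \tag{C.4}
$$

We have $\sum_lt_l\le2r$. Since $p\le n^{1-\kappa}$, we also have $\epsilon_n^2\log n=o(\xi_n)$. Finally, $\dim V_g\le d_1$ implies
$$
\mathbb P(z\in E)\ge c\,t_l^{d_1}\min(1,t_l/D_l)^{q-d_1}.
$$
Using $nr^q=r^{-2}$, we obtain
$$
N_l^{-1/2}\le Mr\,(l+1)^{q+1}\big\{r^{(q-d_1)/2}+D_l^{(q-d_1)/2}\big\}.
$$
Here $q-d_1\ge1$, the $D_l$ decrease geometrically, and there are $O(\log n)$ levels. Hence $\sum_lN_l^{-1/2}\le Mr$. The right side of (C.4) is at most $M\xi_n$, and Markov's inequality completes the proof of (iii). ∎
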